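# Prioritized Multicast With General Link Delays: How Much Freshness Does Priority Buy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source multicasts status updates and starts a new one as soon as $k$ priority nodes have received the current one. Other nodes may miss updates. Zhong, Yates and Soljanin proved that both kinds of node have the same average age of information when link delays are i.i.d. exponential, and suggested that the hazard rate governs the difference in general. We treat arbitrary delays with a finite second moment.

For i.i.d. continuous delays and every $k$, we determine the infimum and supremum of the ratio of non-priority to priority average age. The supremum is $1+2/(3k)$. The infimum is the root of an explicit equation. It equals $1-(0.7968\ldots+o(1))/k$ and is never below $\frac49(\sqrt{34}-4)=0.8137\ldots$, its value at $k=1$. For exchangeable delays and concave age penalties, the sharp bounds are $(k+1)/(k+3)$ and $1+2/(3k)$.

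For i.i.d. delays, a nondecreasing hazard rate makes the priority age stochastically smaller, a nonincreasing one makes it stochastically larger, and exponential delays give identical age distributions. For i.i.d. continuous delays, we also classify all the ways in which the sign of the average age difference can depend on $k$.

## I. Introduction

Many real-time systems send one stream of updates to receivers with different needs. In a vehicular network, a roadside unit that logs a trajectory needs every position report, while a passing car needs only a recent one. Freshness at either receiver is measured by the *age of information* [1], the time elapsed since the generation of the newest update it holds.

Multicast with feedback was analyzed in [2], where the source waits for a given number of acknowledgments before it samples again. Later work added relays [4], several streams [5] and deadlines [6]. In [3], the source instead waits for a fixed group of $k$ priority nodes. That paper expresses the average ages $\Delta_P$ at a priority node and $\Delta_E$ at a non-priority node through moments of order statistics. Its main comparison [3, Theorem 3] is that $\Delta_E=\Delta_P$ for exponential delays. It compares the groups numerically for shifted exponential delays, and closes with the suggestion that their difference is related to the hazard rate. We know of no later comparison of the two groups for general delays.

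In this work, we make that comparison for delays with a finite second moment. Our main result, Theorem 5, replaces the exponential identity by

$$\rho_k\le\frac{\Delta_E}{\Delta_P}\le 1+\frac{2}{3k},$$

valid for all i.i.d. continuous delays, with both constants best possible for every $k$. Theorem 6 gives the sharp constants when links are only exchangeable and age is charged through a concave penalty. For i.i.d. links, Theorem 3 confirms the role of the hazard rate and extends the exponential identity from the mean to the whole distribution. For i.i.d. continuous delays, Theorem 4 identifies all possible sign patterns of $\Delta_E-\Delta_P$ as $k$ varies.

The problem is related to preemption in queues, where the shape of the service distribution is also known to matter [7]–[9]. We borrow several tools.

- Reading the age forward in time, as the wait for a fresh delivery, is a known device; see, e.g., [10].
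- This wait turns out to involve a completion time under restart, whose mean is given in [11]. The comparison behind Theorem 3 is a standard replacement argument [12], and the invariance of the exponential law under restart is classical [13].
- The lower bound in Theorem 5 adapts the Cauchy–Schwarz method for quantile functions [14] to a ratio that is not linear in the quantile function.
- Theorem 4 builds on the use of the Müntz–Szász theorem for order statistics [15], and on the proof of that theorem in [16].

## II. Problem Formulation

We use the model of [3]. Nodes $1,\dots,k$ have priority. Non-priority nodes do not influence the source, so it suffices to follow one of them, node $k+1$. Update $j$ needs a service time $X_{ij}\ge0$ to reach node $i$. It is generated at time $T_{j-1}$, with $T_0=0$, and is transmitted for a *service interval* of length

$$Y_j=\max(X_{1j},\dots,X_{kj}).$$

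Update $j+1$ is generated at $T_j=T_{j-1}+Y_j$. Node $k+1$ receives update $j$ if and only if $X_{k+1,j}\le Y_j$.

The vectors $(X_{1j},\dots,X_{k+1,j})$ are i.i.d. over $j$. We call the links *exchangeable* if the law of this vector is invariant under permutations, and *i.i.d.* if in addition its entries are independent. Links are always assumed exchangeable. We drop the index $j$ and write $X=X_{k+1}$. Let $F$ be the CDF of $X$, let $\bar F=1-F$, and let $G$ be the CDF of $Y$. Throughout,

$$\mu=\mathrm E[X]>0,\qquad \mathrm E[X^2]<\infty .$$

**Definition 1.** A node with age process $\Delta(t)$ has *stationary age* $A$ if, for every nondecreasing $\phi\ge0$,

$$\lim_{L\to\infty}\frac1L\int_0^L\phi(\Delta(t))\,dt=\mathrm E[\phi(A)]\quad\text{a.s.}$$

We write $A_P$ and $A_E$ for the stationary ages at priority and non-priority nodes. Their means are $\Delta_P$ and $\Delta_E$. The relation $A\le_{\rm st}A'$ means $\mathrm P(A>x)\le \mathrm P(A'>x)$ for all $x$.

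**Definition 2.** $F$ is *new better than used* (NBU) if $\bar F(x+y)\le\bar F(x)\bar F(y)$ for all $x,y\ge0$. It is *new better than used in expectation* (NBUE) if $\int_y^\infty\bar F(x)\,dx\le\mu\bar F(y)$ for all $y\ge0$. Reversing the inequalities defines NWU and NWUE.

If $F$ has a density $f$, its hazard rate is $h=f/\bar F$. A nondecreasing hazard rate implies NBU, which implies NBUE. A nonincreasing one implies NWU, which implies NWUE [12].

Let $U\ge V$ be the two largest of $X_1,\dots,X_{k+1}$. Deleting one entry leaves the maximum $U$ in $k$ cases and $V$ in one case. Averaging over the deleted entry gives, whenever the expectations are finite,

$$\mathrm E[g(Y)]=\frac{k\,\mathrm E[g(U)]+\mathrm E[g(V)]}{k+1},\tag{1}$$

$$\mathrm E[g(X)-g(\min(X,Y))]=\frac{\mathrm E[g(U)-g(V)]}{k+1}.\tag{2}$$

At most one entry is strictly the largest, so the delivery probability $p=\mathrm P(X\le Y)$ satisfies

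$$\frac1p\le\alpha:=1+\frac1k .\tag{3}$$

Equality holds if ties have probability zero.

## III. Priority Nodes

Let $B$ be the stationary residual service interval. It has density $\mathrm P(Y>b)/\mathrm E[Y]$ for $b>0$, and mean

$$\beta=\frac{\mathrm E[Y^2]}{2\,\mathrm E[Y]} .$$

For a given node, let $D$ be the time from the generation of an update until the node first receives that update or a later one.

**Lemma 1.** *Every node has a stationary age. It is distributed as $B+D$, with $B$ and $D$ independent.*

The Appendix gives the proof. A priority node receives every update, so its $D$ is a single service time.

**Theorem 1.** *For exchangeable links, $A_P\overset{d}{=}B+X$ with independent summands. In particular, $\Delta_P=\beta+\mu$.*

For i.i.d. links, the formula for the mean is [3, Theorem 1].

## IV. Non-priority Nodes

At node $k+1$, service starts afresh whenever the priority group finishes first. Let $N$ be the first $j$ with $X_{k+1,j}\le Y_j$. Then $D$ is distributed as

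$$R=\sum_{j=1}^N\min(X_{k+1,j},Y_j).\tag{4}$$

Since $N$ is a stopping time with mean $1/p$, Wald's identity gives $\mathrm E[R]=\mathrm E[\min(X,Y)]/p$.

**Theorem 2.** *For exchangeable links, $A_E\overset d=B+R$ with independent summands, and $\Delta_E=\beta+\mathrm E[\min(X,Y)]/p$. If ties have probability zero, then*

$$\Delta_E-\Delta_P=\frac{\mu-\mathrm E[U-V]}{k}.\tag{5}$$

*For i.i.d. links with continuous $F$, this equals*

$$\frac1k\int_0^\infty\bar F(x)\left[1-(k+1)F(x)^k\right]dx.\tag{6}$$

*Proof.* The first claim follows from Lemma 1 and (4). Without ties, $\Delta_E-\Delta_P=\alpha\,\mathrm E[\min(X,Y)]-\mu$. Applying (2) with $g(x)=x$ gives (5). For i.i.d. links, $\mathrm E[\min(X,Y)]=\int_0^\infty\bar F(1-F^k)\,dx$, which gives (6). ∎

Suppose the links are i.i.d. and $F$ has a density that is positive on an interval $(0,x_{\max})$ and zero elsewhere, where $x_{\max}\le\infty$. Then (6) reads

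$$\Delta_E-\Delta_P=\frac1k\,\mathrm E\!\left[\frac1{h(X)}-\frac1{h(U)}\right].$$

So the difference compares the reciprocal hazard rate at a typical link with that at the slowest link. The next result needs no density and orders the full distributions.

**Theorem 3.** *For i.i.d. links and every $k$:*

*(a) If $F$ is NBU, then $A_P\le_{\rm st}A_E$. If $F$ is NWU, then $A_E\le_{\rm st}A_P$.*

*(b) If $F$ is NBUE, then $\Delta_P\le\Delta_E$. If $F$ is NWUE, then $\Delta_E\le\Delta_P$.*

*(c) If $X$ is exponential, or geometric on $\{1,2,\dots\}$, then $A_P\overset d=A_E$.*

Thus, with exponential delays, priority changes no moment, quantile or violation probability of the stationary age.

Without a shape assumption, the fresher group may change with $k$. Let $s_k\in\{-1,0,1\}$ be the sign of $\Delta_E-\Delta_P$ for group size $k$. We call $k$ a *break* of this sequence if $s_ks_{k+1}\le0$.

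**Theorem 4.** *Consider i.i.d. links with continuous $F$.*

*(a) If $F$ is not exponential, then*

$$\sum_{k\text{ a break}}\frac1k<\infty.\tag{7}$$

*(b) Conversely, every sequence in $\{-1,0,1\}$ that satisfies (7) is the sign sequence of a non-exponential $F$. Its hazard rate can be chosen uniformly as close to $1$ as desired.*

*(c) Let $F$ be non-exponential, with a density that is positive on $(0,x_{\max})$ and zero elsewhere. If $h-1/\mu$ changes sign at most $r$ times on $(0,x_{\max})$, then $(s_k)$ changes sign at most $r-1$ times.*

Theorems 3 and 4 are proved in the Appendix. Parts (a) and (b) give a converse to [3, Theorem 3]: among continuous laws, equal average ages for all $k$ in a set $K$ force exponential delays if and only if $\sum_{k\in K}1/k=\infty$. Under the assumptions of (c), a unimodal or bathtub hazard rate allows at most one reversal.

## V. Age Ratio

We now ask how far apart the two average ages can be. Take i.i.d. links, and let $Q$ be the quantile function of $F$. It belongs to the set $\mathcal Q$ of nonzero, nonnegative, nondecreasing, square-integrable functions on $(0,1)$. Write

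$$\langle g_1,g_2\rangle=\int_0^1g_1(u)g_2(u)\,ku^{k-1}du,\qquad\|g\|^2=\langle g,g\rangle .$$

For any $Q\in\mathcal Q$, put $\tau=\alpha\,\mathrm E[\min(X,Y)]$. Since $\min(X,Y)=X+Y-U$, we have

$$\mu=\int_0^1Q\,du,\qquad\beta=\frac{\|Q\|^2}{2\langle Q,1\rangle},\qquad\tau=\alpha\int_0^1Q(u)\left[1+ku^{k-1}-(k+1)u^k\right]du .$$

When $F$ is continuous, Theorems 1 and 2 show that $\Delta_E/\Delta_P$ equals

$$\Lambda(Q)=\frac{\beta+\tau}{\beta+\mu}.$$

For $0<\rho\le1$, the formulas above give $\rho\mu-\tau=\langle Q,w_\rho\rangle$, where

$$w_\rho(u)=\alpha^2u-\alpha-\frac{\alpha-\rho}{k}\,u^{1-k}.$$

Therefore

$$\Lambda(Q)\ge\rho\iff\frac{\langle Q,w_\rho\rangle}{\beta}\le1-\rho.\tag{8}$$

The next lemma reduces this optimization over distributions to one variable.

**Lemma 2.** *Let $w$ be nondecreasing and bounded above on $(0,1)$, positive near $1$, and such that $\langle|w|,1\rangle<\infty$. Then*

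$$\max_{Q\in\mathcal Q}\frac{\langle Q,w\rangle}{\beta(Q)}=\min_{\theta>0}\frac{\|(\theta+w)_+\|^2}{2\theta}.$$

*For a minimizing $\theta$, the function $Q=(\theta+w)_+$ attains the maximum.*

The lemma applies to $w_\rho$, since $w_\rho(1)=\rho/k>0$. Define

$$\Gamma_k(\rho)=\min_{\theta>0}\frac1{2\theta}\int_0^1\big(\theta+w_\rho(u)\big)_+^2\,ku^{k-1}du ,$$

and let $\kappa=0.7968\ldots$ be the positive root of $\kappa=1-e^{-2\kappa}$.

**Theorem 5.** *For every $k\ge1$, the equation $\Gamma_k(\rho)=1-\rho$ has a unique root $\rho_k\in(0,1)$. Over i.i.d. links with continuous $F$ and finite second moment,*

$$\inf_F\frac{\Delta_E}{\Delta_P}=\rho_k,\qquad\sup_F\frac{\Delta_E}{\Delta_P}=1+\frac2{3k}.$$

*Moreover,*

$$\rho_k\ge\rho_1=\frac49\left(\sqrt{34}-4\right),\qquad\rho_k\ge\frac k{k+\kappa},\qquad\lim_{k\to\infty}k(1-\rho_k)=\kappa .$$

The supremum is approached by nearly constant delays. The infimum is approached by smoothing the quantile function $(\theta+w_{\rho_k})_+$, which describes a bounded delay.

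Links that share a medium are often correlated. This leaves the upper constant unchanged, and the lower constant takes a closed form. Ties are allowed in the following result.

**Theorem 6.** *Let the links be exchangeable. Let $\phi\not\equiv0$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\phi(0)=0$. Then*

$$\frac{k+1}{k+3}\le\frac{\mathrm E[\phi(A_E)]}{\mathrm E[\phi(A_P)]}\le1+\frac2{3k}.$$

*For every $k$, both constants are best possible, already for $\phi(x)=x$ and links without ties.*

Lemma 2 and both theorems are proved in the Appendix. Concavity cannot simply be dropped. For i.i.d. delays uniform on $[1,3/2]$, we have $A_P\le3$ while $A_E$ is unbounded. The penalty $(x-3)_+$ then gives an infinite ratio.

## VI. Evaluation

The table lists exact values of (5) for i.i.d. links. In its last two rows, $a>2$ and $\pi_k=\prod_{j=2}^{k+1}\frac{ja}{ja-1}$, which is the mean of $V$ for the Pareto law.

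| Service time | $\mathrm E[U-V]$ | $\Delta_E-\Delta_P$ |
|---|---|---|
| shifted exponential, rate $\lambda$, shift $c$ | $1/\lambda$ | $c/k$ |
| uniform on $[0,1]$ | $1/(k+2)$ | $1/(2k+4)$ |
| Lomax, $\bar F(x)=(1+x)^{-a}$ | $\pi_k/(a-1)$ | $\dfrac{1-\pi_k}{k(a-1)}$ |
| Pareto, $\bar F(x)=x^{-a}$ for $x\ge1$ | $\pi_k/(a-1)$ | $\dfrac{a-\pi_k}{k(a-1)}$ |

The first row explains the numerical findings of [3]: the gap is linear in the shift and vanishes as $k$ grows. It also does not depend on $\lambda$. With Lomax delays, priority nodes are staler for every $k$. With Pareto delays, $\pi_k$ increases from below $a$ to infinity, so priority helps in small groups and hurts in large ones.

For $k=10$, Theorem 5 places $\Delta_E/\Delta_P$ between $0.926$ and $1.067$ for all i.i.d. continuous delays. With exchangeable links, the lower limit falls to $11/13\approx0.846$.

## VII. Conclusion

The stationary ages of the two groups differ in one summand, which is a service time for one group and a restarted service time for the other. This representation gives sharp distribution-free limits on the value of priority. Over exchangeable links, priority changes the average age by a relative amount of at most order $1/k$. For i.i.d. links, a monotone hazard rate determines the direction of the change. We have not determined the best lower constant for i.i.d. links with nonlinear concave penalties, and we have not treated links with different delay laws.

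## Appendix

### Proof of Lemma 1

Cut the time axis at the end of each service interval in which the node receives an update. The resulting blocks are i.i.d. By Wald's identity, their mean length is $\mathrm E[Y]$ for a priority node and $\mathrm E[Y]/p$ for node $k+1$.

At the end of a block, the age equals the length of its last service interval. Hence the age path on any block after the first is a function of that block and the previous one. By the ergodic theorem, the time average of $\phi(\Delta(t))$ converges almost surely to the expected integral over such a block, divided by the expected block length. This limit has the form $\mathrm E[\phi(A)]$ for a law of $A$ that does not depend on $\phi$.

To identify the law, let $D_j$ be the time from $T_j$ until the node first receives an update with index at least $j+1$. It is distributed as $D$ and is independent of $Y_j$. Fix $x\ge0$. For $t\in(T_{j-1},T_j]$, the event $\Delta(t+x)>x$ says that no update generated at or after $t$ has arrived by time $t+x$. This is the event $T_j-t+D_j>x$. Thus

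$$\int_{T_{j-1}}^{T_j}\mathbf 1\{\Delta(t+x)>x\}\,dt=\int_0^{Y_j}\mathbf 1\{b+D_j>x\}\,db .$$

The sequence $(Y_j,D_j)$ is stationary and ergodic. Summing over $j\le J$, dividing by $T_J$ and letting $J\to\infty$ gives

$$\mathrm P(A>x)=\frac1{\mathrm E[Y]}\int_0^\infty\mathrm P(Y>b)\,\mathrm P(b+D>x)\,db=\mathrm P(B+D>x).\qquad∎$$

### Proof of Theorem 3

Conditioning on the first service interval gives

$$\mathrm P(R>t)=\bar F(t)(1-G(t))+\int_{[0,t]}\mathrm P(R>t-y)\,\bar F(y)\,dG(y).$$

Put $d(t)=\mathrm P(R>t)-\bar F(t)$ and $\nu(dy)=\bar F(y)\,dG(y)$. Then $d=\Psi+\nu*d$, where

$$\Psi(t)=\int_{[0,t]}\left[\bar F(y)\bar F(t-y)-\bar F(t)\right]dG(y).$$

The measure $\nu$ has mass $1-p<1$ and $d$ is bounded. Iterating therefore gives $d=\sum_{n\ge0}\nu^{*n}*\Psi$.

If $F$ is NBU, then $\Psi\ge0$, so $X\le_{\rm st}R$. If $F$ is NWU, both inequalities reverse. For the laws in (c), the integrand vanishes at every $y$ in the support of $G$, so $R\overset d=X$. Adding the independent variable $B$ proves (a) and (c).

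For (b), we have $1-p=\mathrm E[\bar F(Y)]$ and $\mu-\mathrm E[\min(X,Y)]=\mathrm E\left[\int_Y^\infty\bar F(x)\,dx\right]$. Hence

$$p\,(\Delta_E-\Delta_P)=\mathrm E\left[\mu\bar F(Y)-\int_Y^\infty\bar F(x)\,dx\right],$$

and Definition 2 gives the sign. ∎

### Proof of Theorem 4

Define

$$M(z)=\frac\mu{z+1}-\int_0^\infty\bar F(x)F(x)^z\,dx .$$

This function is bounded and analytic for $\operatorname{Re}z>0$, and it is real for real $z$. By (6), $\Delta_E-\Delta_P=\alpha M(k)$.

**(a)** Each break $k$ gives a zero of $M$ in $[k,k+1]$, and each zero serves at most two breaks. We use the Blaschke condition [16, Ch. 15]: if a bounded analytic function on the right half-plane is not identically zero, then its real zeros $z_n\ge1$ satisfy $\sum1/z_n<\infty$. So if (7) fails, then $M\equiv0$.

Let $\omega$ be the image of the probability measure $\bar F(x)\,dx/\mu$ under $F$. Since $M\equiv0$, its $k$th moment is $1/(k+1)$ for all $k$. Hence $\omega$ is uniform on $[0,1]$, and in particular has no atoms. It follows that

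$$F(x)=\omega([0,F(x)])=\frac1\mu\int_0^x\bar F(y)\,dy .$$

Thus $F$ is exponential.

**(b)** Given $(s_k)$, we build a set $Z\subset[1,\infty)$. First include every $k$ with $s_k=0$. Then consider each pair $k<l$ of successive indices with nonzero signs. Add the point $k+\frac12$ if this is needed to make $|Z\cap(k,l)|$ odd exactly when $s_k\ne s_l$. Every point of $Z$ is a break or a break plus $\frac12$, so $\sum_{a\in Z}1/a<\infty$.

Following [16, proof of Theorem 15.26], put

$$m(z)=\frac z{(z+2)^3}\prod_{a\in Z}\frac{a-z}{a+2+z}.$$

The product converges locally uniformly for $\operatorname{Re}z>-2$ and vanishes only on $Z$. By construction, the sign sequence of $m(1),m(2),\dots$ is either $(s_k)$ or $(-s_k)$.

For $\operatorname{Re}z\ge-1$ we have $|m(z)|\le|z+2|^{-2}$. Cauchy's formula then gives, for $\operatorname{Re}z>-1$,

$$m(z)=\frac1{2\pi}\int_{\mathbb R}\frac{m(-1+it)}{z+1-it}\,dt=\int_0^1u^zg(u)\,du,\qquad g(u)=\frac1{2\pi}\int_{\mathbb R}m(-1+it)\,u^{-it}\,dt .$$

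The function $g$ is bounded and continuous. It is real because $m(\bar z)=\overline{m(z)}$.

For small $|\varepsilon|>0$, let $F$ have quantile function

$$Q(u)=\int_0^u\frac{1+\varepsilon g(v)}{1-v}\,dv .$$

Its hazard rate at $Q(u)$ is $1/(1+\varepsilon g(u))$. This is uniformly close to $1$, so all moments are finite. The substitution $x=Q(u)$ gives $\mu=1+\varepsilon m(0)=1$ and $M(k)=-\varepsilon m(k)$. One choice of the sign of $\varepsilon$ therefore produces $(s_k)$. Some $s_k$ is nonzero by (7), so $F$ is not exponential, by Theorem 3(c).

**(c)** Decreasing $r$ if necessary, let $x_1<\dots<x_r$ split $(0,x_{\max})$ into intervals on which $\mu h-1$ is alternately nonnegative and nonpositive. For $z\ge0$,

$$M(z)=\int_0^{x_{\max}}F^z\,\bar F\,(\mu h-1)\,dx,\qquad M(0)=0 .$$

If $(s_k)$ changes sign at least $r$ times, then $M$ has zeros $0=z_0<z_1<\dots<z_r$. Choose a nonzero function $P(u)=\sum_{i=0}^rc_iu^{z_i}$ that vanishes at $F(x_1),\dots,F(x_r)$.

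By Descartes' rule for real exponents [17, Part V], such a sum has at most $r$ positive zeros, counted with multiplicity. So $P$ changes sign at these $r$ points and has no other positive zero. Thus $P(F)\bar F(\mu h-1)$ has one sign. It is not zero almost everywhere, since $F$ is not exponential. But its integral is $\sum_ic_iM(z_i)=0$, a contradiction. ∎

### Proof of Lemma 2

Let $\theta>0$ and suppose $\langle Q,w\rangle>0$; otherwise the upper bound is trivial. The inequality of arithmetic and geometric means, followed by Cauchy–Schwarz and $Q\ge0$, gives

$$4\theta\langle Q,1\rangle\langle Q,w\rangle\le\langle Q,\theta+w\rangle^2\le\|Q\|^2\,\|(\theta+w)_+\|^2 .$$

Dividing by $2\theta\|Q\|^2$ shows that $\langle Q,w\rangle/\beta\le\|(\theta+w)_+\|^2/(2\theta)$.

The right side is continuously differentiable in $\theta$ and tends to infinity as $\theta\to0$ and as $\theta\to\infty$. Take a minimizer $\theta$, and let $Q=(\theta+w)_+\in\mathcal Q$. The first-order condition is $\|Q\|^2=2\theta\langle Q,1\rangle$, that is, $\beta(Q)=\theta$. Since also $\|Q\|^2=\langle Q,\theta+w\rangle$, we get $\langle Q,w\rangle=\|Q\|^2/2$. Hence $\langle Q,w\rangle/\beta=\|Q\|^2/(2\theta)$, which is equality. ∎

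### Proof of Theorem 5

**The supremum.** We have $\tau\le\alpha\mu$ and $\beta\ge\mathrm E[Y]/2\ge\mu/2$. Therefore

$$\Lambda\le1+\frac{\mu/k}{\beta+\mu}\le1+\frac2{3k}.$$

For shifted exponential delays with shift $c>0$, (5) gives $\Delta_E-\Delta_P=c/k$. As $\lambda\to\infty$, $\Delta_P\to3c/2$, so the bound is approached.

**The infimum.** For $Q\in\mathcal Q$ and $\varepsilon>0$, the function $Q(u)+\varepsilon u$ is strictly increasing, so it defines a continuous law. Its value of $\Lambda$ tends to $\Lambda(Q)$ as $\varepsilon\to0$. The infimum over continuous laws is thus $r_k:=\inf_{\mathcal Q}\Lambda$. By (8) and Lemma 2, for $0<\rho\le1$,

$$\rho\le r_k\iff\Gamma_k(\rho)\le1-\rho.\tag{9}$$

Since $u^{1-k}\ge1$ and $\alpha+\alpha/k=\alpha^2$, we have $w_\rho(u)\le\rho/k-\alpha^2(1-u)$. Taking $\theta=\rho/(2k)$ and bounding $ku^{k-1}$ by $k$ gives

$$\Gamma_k(\rho)\le\frac{k^2}{\rho}\int_0^\infty\left(\frac{3\rho}{2k}-\alpha^2x\right)_+^2dx=\frac{9k\rho^2}{8(k+1)^2}\le\frac{9\rho^2}{32}.$$

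The number $\rho_*=\frac49(\sqrt{34}-4)$ solves $9\rho^2/32=1-\rho$. By (9), $r_k\ge\rho_*$. Also $\Gamma_k(1)>0$, so $r_k<1$.

By Lemma 2, $\Gamma_k$ is a finite supremum of nondecreasing affine functions of $\rho$. It is therefore nondecreasing and convex, and hence continuous on $(0,1)$. Now (9) shows that $\Gamma_k(r_k)=1-r_k$. The root is unique because $\Gamma_k(\rho)+\rho$ is strictly increasing. Thus $r_k=\rho_k$.

**The case $k=1$.** Take $Q(u)=(u-1+b)_+$ with $0<b<1$. Then $\mu=b^2/2$, $\beta=b/3$ and $\tau=2b^3/3$, so

$$\Lambda(Q)=\frac{4b^2+2}{3b+2}.$$

At $b=3\rho_*/8$ this equals $\rho_*$. Hence $\rho_1=\rho_*$.

**Large $k$.** Let $w(u)=1+k\log u$. The substitution $u^k=e^{-x}$ gives

$$\frac{\|(\theta+w)_+\|^2}{2\theta}=\frac1{2\theta}\int_0^{1+\theta}(1+\theta-x)^2e^{-x}dx=\frac{\theta^2+1-2e^{-1-\theta}}{2\theta}.$$

The derivative has the sign of $\theta-1+2e^{-1-\theta}$, which is increasing and vanishes at $\theta=2\kappa-1$. The minimum value is $\kappa$.

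Writing $Q(u)=\int_0^\infty\mathbf 1\{Q(u)>x\}\,dx$ and using $G=F^k$, Lemma 2 yields

$$\int_0^\infty G\log(1/G)\,dx=\langle Q,w\rangle\le\kappa\beta,\tag{10}$$

with equality for $Q(u)=(2\kappa+k\log u)_+$. Since $k\bar F\le\log(1/G)$,

$$\mu-\tau\le\mu-\mathrm E[\min(X,Y)]=\int_0^\infty\bar F\,G\,dx\le\frac{\kappa\beta}k .$$

Thus $\beta+\mu\le(1+\kappa/k)(\beta+\tau)$, and so $\rho_k\ge k/(k+\kappa)$.

For the function $Q$ that gives equality in (10), we have $G(x)=e^{x-2\kappa}$ on $[0,2\kappa]$. Neither $G$ nor $\beta$ depends on $k$. On this interval, $k\bar F=k(1-G^{1/k})\to\log(1/G)$ uniformly. Hence $\mu\to0$ and

$$k(\mu-\tau)=\int_0^{2\kappa}\bar F\,\big[(k+1)G-1\big]\,dx\longrightarrow\kappa\beta .$$

So $k(1-\Lambda(Q))\to\kappa$. Together with $k/(k+\kappa)\le\rho_k\le\Lambda(Q)$, this proves the limit. ∎

### Proof of Theorem 6

Put $\beta_\phi=\mathrm E[\phi(B)]>0$ and $\psi(x)=\mathrm E[\phi(B+x)]-\beta_\phi$. The function $\psi$ is concave and nondecreasing with $\psi(0)=0$, so it is subadditive. By concavity of $\phi$, we have $\psi(y)-\psi(x)\le\phi(y)-\phi(x)$ for $x\le y$. Theorems 1 and 2 give

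$$\mathrm E[\phi(A_P)]=\beta_\phi+\mathrm E[\psi(X)],\qquad\mathrm E[\phi(A_E)]=\beta_\phi+\mathrm E[\psi(R)].$$

Concavity also gives $\int_0^y\phi(b)\,db\ge y\phi(y)/2$, whence

$$2\beta_\phi\ge\frac{\mathrm E[Y\phi(Y)]}{\mathrm E[Y]}.\tag{11}$$

**Upper bound.** By (4), subadditivity, Wald's identity and (3),

$$\mathrm E[\psi(R)]\le\frac{\mathrm E[\psi(\min(X,Y))]}p\le\alpha\,\mathrm E[\psi(X)].$$

Since $\phi$ is nondecreasing, $Y$ and $\phi(Y)$ have nonnegative covariance. So (11) gives $2\beta_\phi\ge\mathrm E[\phi(Y)]\ge\mathrm E[\psi(X)]$. The ratio is therefore at most

$$1+\frac1k\cdot\frac{\mathrm E[\psi(X)]}{\beta_\phi+\mathrm E[\psi(X)]}\le1+\frac2{3k}.$$

**Lower bound.** Let $\delta=\mathrm E[\phi(U)-\phi(V)]$. Keeping only the first term of (4) and applying (2) gives

$$\mathrm E[\psi(X)]-\mathrm E[\psi(R)]\le\frac{\mathrm E[\psi(U)-\psi(V)]}{k+1}\le\frac\delta{k+1}.\tag{12}$$

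We claim that $\delta\le2\beta_\phi$. Assume $\delta>0$. Since $\delta\le\mathrm E[\phi(U)]$, continuity provides $x_0>0$ with $\phi(x_0)=\delta$. For all $x\ge0$,

$$x(\phi(x)-\delta)\ge x_0(\phi(x)-\delta),\qquad x(\phi(x)-\delta)\ge-x_0\phi(x).$$

The first inequality holds by monotonicity. The second is trivial for $x\ge x_0$, and for $x<x_0$ it follows from $\phi(x)\ge x\delta/x_0$. Apply the first to $U$ and the second to $V$. By (1),

$$(k+1)\,\mathrm E[Y(\phi(Y)-\delta)]\ge x_0\big(k\,\mathrm E[\phi(U)]-k\delta-\mathrm E[\phi(V)]\big)=x_0(k-1)\,\mathrm E[\phi(V)]\ge0 .$$

With (11), this proves the claim. Now (12) yields

$$\mathrm E[\phi(A_P)]\le\mathrm E[\phi(A_E)]+\frac{2\beta_\phi}{k+1}\le\frac{k+3}{k+1}\,\mathrm E[\phi(A_E)].$$

**Sharpness.** The upper constant is sharp by Theorem 5. For the lower constant, give one uniformly chosen node among the $k+1$ a delay of $1$, and give the others a delay of $0$. Then add independent uniform $[0,\varepsilon]$ delays to all links. These links are exchangeable and have no ties, and $\min(X,Y)\le\varepsilon$. As $\varepsilon\to0$, we have $\beta\to\frac12$, $\mu\to\frac1{k+1}$ and $\mathrm E[R]\to0$. Hence $\Delta_E/\Delta_P\to(k+1)/(k+3)$. ∎
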